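# The optimal number of nested paths for universally valid upper bounds on Bermudan option prices

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine how much nested simulation is needed to bound the price of a Bermudan option from above. The payoff is bounded, the underlying Markov process is accessible only through a simulator, and the bound must hold with probability $0.95$ for every Markov process. Ordinary paths, which are used for nonparametric regression, are not limited in number. With $T$ exercise dates and $m$ nested paths, the optimal worst-case excess of the bound over the price has the exact order
$$\sqrt{\frac{\log \min\{T,m\}}{m}} .$$
We construct an estimate which attains this order for every Markov process once the regression sample is large enough. We also show that no adaptive nested scheme does better. If the nested samples are single transitions, the worst-case excess is at least of order $\min\{1,\sqrt{T/m}\}$.

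*AMS subject classification:* Primary 60G40, 65C05, 91G60; secondary 62G08, 62L10

## 1 Introduction

Monte Carlo methods give lower bounds on the price of a Bermudan option at little cost, since any exercise rule can be evaluated on independent paths. Upper bounds are more expensive. Let $X_0,\dots,X_T$ be an $\mathbb R^d$-valued Markov process with natural filtration $(\mathcal F_t)$, and let the discounted payoff functions $f_t$ take values in $[0,1]$. By Rogers (2002) and Haugh and Kogan (2004), the price satisfies
$$V_0=\sup_\tau \mathbf E f_\tau(X_\tau)=\inf_M \mathbf E\Big\{\max_{t=0,\dots,T}\big(f_t(X_t)-M_t\big)\Big\}, \tag{1.1}$$
where $\tau$ ranges over stopping times and $M$ over martingales with $M_0=0$. Define the continuation values $q_t$ and the value functions $v_t$ by
$$q_T=0,\qquad v_t=\max\{f_t,q_t\},\qquad q_{t}(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\}.$$
The infimum in (1.1) is attained by
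$$M_t^*=\sum_{s=1}^t\big(v_s(X_s)-q_{s-1}(X_{s-1})\big). \tag{1.2}$$

Inserting regression estimates into (1.2) destroys the martingale property. Haugh and Kogan (2004) and Andersen and Broadie (2004) obtain upper bounds by nested simulation along each outer path. Kohler, Krzyżak and Walk (2008) use nonparametric regression for all conditional expectations and correct the result by nested simulation on a fraction of the outer paths. They prove universal consistency and observe a saving by a constant factor in experiments. Their work raises the question studied here: if regression does as much of the work as it can, how much nested simulation remains necessary?

Nested simulation can be avoided when a martingale representation is known, see Belomestny, Bender and Schoenmakers (2009) and Zhu, Ye and Zhou (2013). Without structural assumptions, independent paths do not in general yield tight and valid bounds, see Wu and Rus (2026).

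The multilevel method of Belomestny, Schoenmakers and Dickmann (2013) evaluates a given dual bound to accuracy $\varepsilon$ at a cost of order $\varepsilon^{-2}\log^2\varepsilon$ for fixed $T$. Belomestny, Häfner and Urusov (2016) come close to this order by regression under smoothness assumptions. Both methods draw inner samples at every date, so the number of these samples grows at least linearly in $T$. Chen and Goldberg (2018) need no regression, and their number of conditional paths is polynomial in $T$ for fixed accuracy.

We show that in the worst case the number of nested paths needed for an excess $\varepsilon$ has the exact order
$$\varepsilon^{-2}\log\min\{T,1/\varepsilon\}.$$
The idea is to keep the regression version of (1.2) and to use nested paths only to test that no stopping rule gains much from it. The time after any possible exercise date is divided into windows of doubling length, measured by a variance clock. The same nested paths serve windows of all lengths, and more are drawn only where the results so far are unfavorable. The logarithm is necessary because a small advantage can be spread over all these lengths.

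Several ingredients are adapted from other areas. The tests use sequential sampling as in Wald (1947) and betting as in Waudby-Smith and Ramdas (2024). Their stakes shrink with the remaining capital, as in portfolio insurance (Black and Perold (1992)). We combine accuracy levels by a distributional inequality in the manner of Burkholder and Gundy (1970). The lower bound hides information in a fine random partition, as in Barber (2020) and Wu and Rus (2026).

Section 2 defines the estimate and Section 3 states the results. Sections 4 and 5 contain the proofs of the upper and the lower bound.

## 2 Definition of the estimate

An *ordinary path* is an independent copy of $(X_0,\dots,X_T)$. A *nested path* is an independent sample of $(X_{s+1},\dots,X_t)$ given $X_s=x$. Here $s$, $t$ and $x$ may depend on all earlier simulations. An estimate may use the payoff functions and additional randomization, but it learns about the process only through such paths. We call an estimate $\hat V$ *universally valid* if
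$$\mathbf P\{\hat V\ge V_0\}\ge0.95$$
for every Markov process on $\mathbb R^d$. Throughout, $T\ge2$. The letters $c,c_1,c_2,\dots$ denote positive absolute constants, and $c$ may change from line to line.

The input of our estimate consists of two adapted processes, given as functions of the path, with
$$f_t(X_t)\le \hat H_t\le2\quad(t\le T),\qquad 0\le\hat w_t\le1\quad(t<T). \tag{2.1}$$
The process $\hat H$ should be close to a martingale, and $\hat w_t$ should be close to the conditional variance of that martingale's next increment. Corollary 2 constructs both by regression. Our nested paths branch off an ordinary path, called the outer path, and keep its history up to the branching date. So $\hat H$ and $\hat w$ can be evaluated on them.

Fix $0<\varepsilon\le 1/2$ and set
$$L=\lceil\log_2\min\{T,1/\varepsilon\}\rceil,\qquad K=5L,\qquad \mathcal G=\{2^r\varepsilon: r=0,1,\dots\}\cap(0,1].$$
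The variance clock is
$$C_t=\sum_{r<t}\Big(\hat w_r+\frac1T\Big)\qquad(t=0,\dots,T).$$
For each $g\in\mathcal G$ we define two tests. Their parameters are
$$\Delta=\max\Big\{\frac{g^2}L,\frac1{2T}\Big\},\qquad \sigma_k^2=2^k\Delta,\qquad b_k=\frac{L\sigma_k^2}{g},\qquad \pi_k=\frac{\sigma_k^2}{b_k^2}=\frac g{Lb_k}.$$
Since $1/\Delta\le\min\{\varepsilon^{-3},T^3\}\le 8^L$, we have
$$b_k\ge 2^kg,\qquad \pi_k\le2^{-k},\qquad \sigma_K^2\ge4^L,\qquad b_K>2. \tag{2.2}$$

For integers $i\ge1$, called *positions*, put
$$s_i=\max\{t\le T: C_t<i\Delta\}.$$
These are stopping times, because $C_{t+1}$ is $\mathcal F_t$-measurable. The *index* of a date $t$ is $\iota(t)=\lfloor C_t/\Delta\rfloor$. Note that $s_i\ge t$ for $i>\iota(t)$.

A *block* of level $k$ is a set $I=I_{k,l}=\{l2^k,\dots,(l+1)2^k-1\}$ with $l\ge0$. Its parent is $I^+=I_{k+1,\lfloor l/2\rfloor}$. Its *window* and its *end date* are
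$$W(I)=I_{k,l+2},\qquad e(I)=s_{(l+6)2^k}.$$
By these definitions,
$$i<i'<(l+6)2^k\qquad\text{for } i\in W(I),\ i'\in W(I^+). \tag{2.3}$$
A block is *active* if it contains the index of some date of the outer path. We write $[z]_b=\max\{-b,\min\{z,b\}\}$.

**Test $A_g$.** Simulate an outer path. If $C_T>4^L$, the test fails. Otherwise attach to each position $i$ its own sequence of independent nested paths, started at the date $s_i$ of the outer path. A member of this sequence is simulated only when it is first read. If $s_i=T$, no simulation is needed.

Process the active blocks of levels $K-1,\dots,0$ in this order. Each block carries a capital $x\in(0,1]$. A block of level $K-1$ starts with $x=1$, and any other block starts with the final capital of its parent.

A block $I$ of level $k$ visits the positions $i\in W(I)$ in decreasing order. At each of them it has to place stakes with sum $2^{-k}$. It reads the sequence attached to $i$ from the beginning and repeats the following until this sum is reached.

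1. Let the stake $\lambda$ be the minimum of $x^2g/(36b_k)$ and the amount still to be placed.
2. Read the next nested path, draw $i'$ uniformly from $W(I^+)$, and evaluate on this path
$$Y=\frac1g\big[\hat H_{s_{i'}}-\hat H_{s_i}\big]_{b_k}+\frac{17}L. \tag{2.4}$$
3. Replace $x$ by $\min\{1,x+\lambda Y\}$.

We have $|Y|\le18b_k/g$, so $|\lambda Y|\le x/2$ and the capital stays positive. The test is passed if all active blocks finish after finitely many draws, and it fails otherwise. Blocks of different levels read the *same* sequence at a given position.

**Test $B_g$.** Simulate an outer path and draw $U$ uniformly from $(0,2)$. For a block $I$ of level $k<K$ consider the events
$$O_t(I)=\Big\{\max_{t\le r\le r'\le e(I)}|\hat H_r-\hat H_{r'}|>b_k\Big\},$$
which decrease in $t$. Let $\zeta(I)$ be the last date $t$ with $\iota(t)\in I$ for which $O_t(I)$ occurs on the outer path, if there is such a date.

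For each block for which $t=\zeta(I)$ exists and $U<b_k$, simulate independent nested paths from $t$. Let $N_r$ be the number of the first $r$ of them on which $O_t(I)$ occurs. Stop as soon as
$$r\theta_k-N_r\ge1,\qquad\text{where }\theta_k=512\pi_k. \tag{2.5}$$
The test is passed if all these runs stop, and it fails otherwise.

**The estimate.** For each $g\in\mathcal G$ run independently
$$\lceil4(g/\varepsilon)^{3/2}\rceil\ \text{ tests }A_g\qquad\text{and}\qquad\lceil4g^{-1}(g/\varepsilon)^{3/2}\rceil\ \text{ tests }B_g. \tag{2.6}$$
Abort the computation if it requires more than $c_2L/\varepsilon^2$ nested paths in total. The input is *accepted* if all tests are passed within this budget. Let $\bar H$ be the mean of $\hat H_T$ over $\lceil8/\varepsilon^2\rceil$ further ordinary paths, and set
$$\hat V=\bar H+(c_1+1)\varepsilon+2\cdot\mathbf 1\{\text{the input is not accepted}\}. \tag{2.7}$$
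The constants $c_1$ and $c_2$ are fixed in Section 4.

## 3 Main theorems

The first result holds for finite samples, and its constants depend neither on $T$ nor on $d$.

**Theorem 1** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$, every Markov process and every input satisfying (2.1).*

*(a) The estimate (2.7) uses at most $c_2L/\varepsilon^2$ nested paths and at most $c/\varepsilon^2$ ordinary paths, and*
$$\mathbf E\hat V\ge V_0,\qquad\mathbf P\{\hat V\ge V_0\}\ge0.95.$$

*(b) Let $H$ be a square integrable martingale and put*
$$w_t=\mathbf E\{(H_{t+1}-H_t)^2\mid\mathcal F_t\},\qquad \mathcal E=\max_{t}|\hat H_t-H_t|^2+\sum_{t<T}|\hat w_t-w_t|.$$
*Assume that, with $\eta=(\varepsilon/(32L))^2$,*
$$\mathbf E\sum_t w_t\le1,\qquad \mathbf E\sum_t\hat w_t\le2,\qquad \mathbf P\Big\{\max_t\mathbf E\{\mathcal E\mid\mathcal F_t\}>\eta\Big\}\le\varepsilon^2. \tag{3.1}$$
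*Then*
$$\mathbf P\{\hat V\le\mathbf E\hat H_T+(c_1+2)\varepsilon\}\ge0.95.$$

Nonparametric regression supplies such an input for every Markov process.

**Corollary 2** *Let $T,m\ge2$ and let the payoff functions take values in $[0,1]$. There are universally valid estimates $\hat V_n$, each using at most $m$ nested paths and at most $nT+cm$ ordinary paths, such that for every $\mathbb R^d$-valued Markov process $\mathbf E\hat V_n\ge V_0$ for all $n$ and*
$$\liminf_{n\to\infty}\mathbf P\Big\{\hat V_n\le V_0+c_3\sqrt{\frac{\log\min\{T,m\}}m}\Big\}\ge0.95.$$

**Proof.** Let $\varepsilon=c\sqrt{\log\min\{T,m\}/m}$, with $c$ so large that $c_2L/\varepsilon^2\le m$ whenever $\varepsilon\le\varepsilon_0$. If $\varepsilon>\varepsilon_0$, take $\hat V_n=1$.

Otherwise put $\hat q_T=0$ and proceed backwards, with $\hat v_t=\max\{f_t,\hat q_t\}$. For each $t<T$ simulate $n$ new ordinary paths and partition $\mathbb R^d$ into cubes of side $n^{-1/(2d)}$. Let $\hat q_t(x)$ and $\hat u_t(x)$ be the empirical mean and variance of $\hat v_{t+1}(X_{t+1})$ over the paths for which $X_t$ lies in the cube of $x$. Both are zero on empty cubes.

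The partitioning estimate is universally consistent, and its weights satisfy $\mathbf E\sum_iW_{n,i}(X)\psi(X_i)\le\mathbf E\psi(X)$ for $\psi\ge0$ (Theorem 4.2 in Györfi et al. (2002) and its proof). So replacing $v_{t+1}$ by $\hat v_{t+1}$ in the responses adds at most $\mathbf E|\hat v_{t+1}-v_{t+1}|(X_{t+1})$ to the expected $L_1$ error. For the squared responses it adds at most twice this amount. Backward induction gives
$$\mathbf E|\hat q_t-q_t|(X_t)\to0,\qquad\mathbf E|\hat u_t-u_t|(X_t)\to0, \tag{3.2}$$
where $u_t(x)=\operatorname{Var}\{v_{t+1}(X_{t+1})\mid X_t=x\}$.

As observed by Kohler, Krzyżak and Walk (2008), the process
$$R_t=\hat v_0(X_0)+\sum_{s=1}^t\big(\hat v_s(X_s)-\hat q_{s-1}(X_{s-1})\big)=\hat v_t(X_t)+\sum_{s<t}(\hat v_s-\hat q_s)(X_s)$$
dominates the payoff. Let $\rho$ be the first date with $R_t\ge1$, or $T$ if there is none. Then
$$\hat H_t=R_{t\wedge\rho},\qquad \hat w_t=\hat u_t(X_t)\mathbf 1\{t<\rho\}$$
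satisfy (2.1). Given the regression data, $H_t=v_0(X_0)+M^*_{t\wedge\rho}$ is a martingale with mean $V_0$, and $w_t=u_t(X_t)\mathbf 1\{t<\rho\}$. Since $q_t\le v_t\le1$,
$$\mathbf Eu_t(X_t)\le\mathbf E(1-v_{t+1}(X_{t+1}))^2-\mathbf E(1-v_t(X_t))^2,$$
and so $\mathbf E\sum_tw_t\le1$.

By (3.2) and boundedness, $\mathbf E\mathcal E\to0$. Hence, with probability tending to one, the mean of $\mathcal E$ given the regression data is at most $\varepsilon^2\eta$. For such data, (3.1) holds by Doob's inequality, and $\mathbf E\hat H_T\le V_0+\varepsilon$. Apply Theorem 1 conditionally on the regression data. $\square$

The order in Corollary 2 cannot be improved, even by adaptive schemes with arbitrarily deep nesting.

**Theorem 3** *Let $T,m\ge2$. In each of the following two cases there are a real-valued Markov process and payoff functions with values in $[0,1]$ such that the stated inequality holds for every universally valid estimate using at most $n$ ordinary paths, however large $n$ is.*

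*(a) If the estimate uses at most $m$ nested paths, then*
$$\mathbf P\Big\{\hat V\ge V_0+c_4\sqrt{\frac{\log\min\{T,m\}}m}\Big\}\ge0.4.$$

*(b) If its nested paths contain at most $m$ transitions in total, then*
$$\mathbf P\big\{\hat V\ge V_0+c_4\min\{1,\sqrt{T/m}\}\big\}\ge0.4.$$

**Remark.** For small $\varepsilon$, part (b) shows that schemes with one-step inner samples need at least $cT/\varepsilon^2$ of them in the worst case. Our estimate needs only $c_2L/\varepsilon^2$ nested paths. The saving concerns the number of restarts of the simulator. These paths contain up to $c_2TL/\varepsilon^2$ transitions, and by part (b) the factor $T$ in this count cannot be removed. The sample size $n$ required in Corollary 2 depends on the process. The constants in Section 4 are large, and we make no claim about numerical performance.

## 4 Proof of Theorem 1

Write
$$D_t=\hat H_t-\mathbf E\{\hat H_T\mid\mathcal F_t\},\qquad D^*=\max_tD_t\in[0,2].$$
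By (2.1) and optional sampling,
$$V_0\le\mathbf E\hat H_T+\mathbf ED^*. \tag{4.1}$$

In the first three steps we fix $g\in\mathcal G$ and work on the event $\Omega_g=\{D^*>2^{15}g\}$. Let $\tau$ be the first date with $D_t>2^{15}g$. Since $D_T=0$, we have $\tau<T$. For $k=0,\dots,K$ let $I_k$ be the block of level $k$ containing $\iota(\tau)$, and let $W_k=W(I_k)$. These sets are fixed given $\mathcal F_\tau$. By (2.3) the windows $W_0,\dots,W_K$ are disjoint and lie in increasing order.

*The first step* shows that $A_g$ detects a negative drift after $\tau$. For $k<K$ and $i\in W_k$ put $a_i=2^{-k}$, and let $\mu_i$ be the mean of (2.4) for the block $I_k$, given the outer path. Then $\mu_i$ is $\mathcal F_{s_i}$-measurable. Let $i^*$ be the smallest position in $W_0\cup\dots\cup W_{K-1}$ with
$$\sum_{i\le i^*}a_i\mu_i<-2,$$
where the sum runs over positions in these windows. Put $i^*=\infty$ if there is none. We claim that
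$$\mathbf 1\{i^*<\infty\text{ or }C_T>4^L\}\le2\,\mathbf P\{A_g\text{ fails}\mid\mathcal F_T\}. \tag{4.2}$$

Fix an outer path with $i^*<\infty$ and $C_T\le 4^L$. Follow the capital through the blocks $I_{K-1},\dots,I_0$. They visit the positions in decreasing order, each only once, so their draws are independent.

Start at the moment when $i^*$ is reached, and let $\Gamma$ be the running sum of the products $\lambda\mu_i$ from then on. By the minimality of $i^*$, the sum $\Gamma$ is negative after each completed position. It changes monotonically within a position, so $\Gamma\le0$ throughout. Capping the capital can only decrease it. Hence $x-\Gamma$ is a nonnegative supermartingale with initial value at most $1$. If $I_0$ finishes, this supermartingale exceeds $2$, which has probability at most $1/2$. This proves (4.2).

*The second step* shows that $B_g$ controls large oscillations after $\tau$. Put
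$$Q_k=\max_{\tau\le r\le r'\le e(I_k)}|\hat H_r-\hat H_{r'}|.$$
These variables increase with $k$, and $Q_K\le b_K$ by (2.2). Let $k^*$ be the largest $k<K$ with $Q_k>b_k$, and let $b^*=b_{k^*}$. If there is no such $k$, let $b^*=0$. We claim that
$$\mathbf E\{b^*\mathbf 1_{\Omega_g}\}\le5120\,g\,\mathbf P(\Omega_g)+4\,\mathbf P\{B_g\text{ fails}\}. \tag{4.3}$$

Fix $k$ and write $O_t=O_t(I_k)$ and $p_t=\mathbf P\{O_t\mid\mathcal F_t\}$. On $O_\tau=\{Q_k>b_k\}$ the date $\zeta=\zeta(I_k)$ exists and $\zeta\ge\tau$. Let $\rho$ be the first date $t\ge\tau$ with $\iota(t)\in I_k$ and $p_t\le2\theta_k$, with $\rho=\infty$ if there is none. If $O_\tau$ occurs and $p_\zeta\le2\theta_k$, then $\rho\le\zeta$, and so $O_\rho$ occurs. Since $\rho$ is a stopping time,
$$\mathbf P\{O_\tau,\ p_\zeta\le2\theta_k\mid\mathcal F_\tau\}\le\mathbf E\{p_\rho\mathbf 1\{\rho<\infty\}\mid\mathcal F_\tau\}\le2\theta_k. \tag{4.4}$$

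If instead $p_\zeta>2\theta_k$, then
$$e^{\theta_k}\big(1-p_\zeta(1-e^{-1})\big)\le1.$$
So, given the outer path, $\exp(r\theta_k-N_r)$ is a supermartingale, and the run (2.5) stops with probability at most $1/e$. The run is started with probability $b_k/2$. Therefore in this case
$$b_k\le4\,\mathbf P\{B_g\text{ fails}\mid\mathcal F_T\}.$$
Apply this inequality with $k=k^*$ when the second case occurs at that level. For the first case sum (4.4) over $k$ with weights $b_k$. Since $\sum_{k<K}2\theta_kb_k=5120g$, we obtain (4.3).

*The third step* combines the two tests and yields
$$g\,\mathbf P\{D^*>2^{15}g\}\le\mathbf P\{B_g\text{ fails}\}+\mathbf E\{D^*\mathbf 1\{A_g\text{ fails}\}\}, \tag{4.5}$$
where $D^*$ is evaluated on the outer path of the test.

Draw $i_k$ uniformly from $W_k$ for $k=0,\dots,K$, using independent randomization. Put
$$t_k=s_{i_k},\qquad \xi_k=\hat H_{t_{k+1}}-\hat H_{t_k},\qquad \kappa=\min\{k:i_k\ge i^*\}\wedge K.$$
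For fixed $i_0,\dots,i_K$ and $k<K$, the event $\{k<\kappa\}=\{i_k<i^*\}$ belongs to $\mathcal F_{t_k}$. So $t_\kappa$ is a stopping time, and
$$D_\tau=\mathbf E\{\hat H_\tau-\hat H_{t_\kappa}+D_{t_\kappa}\mid\mathcal F_\tau\}. \tag{4.6}$$
Conditioning the $k$th term on $\mathcal F_{t_k}$ and averaging over the $i_k$ gives
$$\mathbf E\Big\{\sum_{k<\kappa}[\xi_k]_{b_k}\Bigm|\mathcal F_\tau\Big\}=g\,\mathbf E\Big\{\sum_{i<i^*}a_i\Big(\mu_i-\frac{17}L\Big)\Bigm|\mathcal F_\tau\Big\}\ge-87g. \tag{4.7}$$

The error caused by truncation satisfies, on every path,
$$\Big|\hat H_{t_\kappa}-\hat H_\tau-\sum_{k<\kappa}[\xi_k]_{b_k}\Big|\le g+4b^*. \tag{4.8}$$
To see this, note that $|\xi_k|\le Q_k$ by (2.3). If $b^*=0$, nothing is truncated and the left side equals $|\hat H_{t_0}-\hat H_\tau|$. For $\Delta=g^2/L$ this is at most $b_0=g$. For $\Delta=1/(2T)$ it vanishes, because $(\iota(\tau)+2)\Delta\le C_{\tau+1}$ and hence $t_0=\tau$.

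If $b^*>0$, nothing is truncated above the level $k^*$. So $\kappa$ may be replaced by $\kappa\wedge(k^*+1)$ in (4.8). The left side is then at most
$$Q_{k^*}+\sum_{k\le k^*}b_k\le Q_{k^*+1}+2b^*\le4b^*.$$

Finally, if $i^*=\infty$ and $C_T\le4^L$, then $t_\kappa=t_K=T$ by (2.2), and $D_{t_\kappa}=0$. Thus (4.2) gives
$$D_{t_\kappa}\le2D^*\,\mathbf P\{A_g\text{ fails}\mid\mathcal F_T\}.$$
Insert this bound, (4.7) and (4.8) into (4.6), integrate over $\Omega_g$ and use (4.3). We get
$$2^{15}g\,\mathbf P(\Omega_g)\le20568\,g\,\mathbf P(\Omega_g)+16\,\mathbf P\{B_g\text{ fails}\}+2\,\mathbf E\{D^*\mathbf 1\{A_g\text{ fails}\}\},$$
which implies (4.5).

*The fourth step* proves (a). The bounds on the numbers of paths follow from the definition. Suppose first that
$$\mathbf P\{A_g\text{ fails}\}\le(\varepsilon/g)^{3/2},\qquad\mathbf P\{B_g\text{ fails}\}\le g(\varepsilon/g)^{3/2}\qquad\text{for all }g\in\mathcal G. \tag{4.9}$$
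Let $a=\sup_{y>0}y\,\mathbf P\{D^*>y\}^{2/3}$, which is at most $2$. For any event $F$,
$$\mathbf E\{D^*\mathbf 1_F\}\le\int_0^\infty\min\{\mathbf P(F),(a/y)^{3/2}\}\,dy=3a\,\mathbf P(F)^{1/3}.$$
Hence (4.5) and (4.9) give
$$\mathbf P\{D^*>2^{15}g\}\le(\varepsilon/g)^{3/2}(1+3a/\varepsilon).$$
For $2^{15}\varepsilon\le y\le2$ apply this with the $g\in\mathcal G$ for which $2^{15}g\le y<2^{16}g$. Other values of $y$ contribute at most $2^{15}\varepsilon$ to the supremum. Therefore
$$a/\varepsilon\le2^{16}(1+3a/\varepsilon)^{2/3}.$$
This bounds $a/\varepsilon$ by an absolute constant. So $\mathbf ED^*\le3a\le c_1\varepsilon$, which defines $c_1$. By (4.1) we have $\mathbf E\hat V\ge V_0$. By Hoeffding's inequality,
$$\mathbf P\{\hat V<V_0\}\le\mathbf P\{\bar H<\mathbf E\hat H_T-\varepsilon\}\le e^{-4}.$$

If (4.9) is violated, then by (2.6) the input is accepted with probability at most $e^{-4}<0.02$. Then $\hat V\ge0$ always and $\hat V\ge2$ with probability at least $0.98$. Since $V_0\le1$, both assertions hold in this case too.

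*The fifth step* begins the proof of (b) with bounds on conditional moments. Call an outer path *regular* if
$$\max_t\mathbf E\{\mathcal E\mid\mathcal F_t\}\le\eta\qquad\text{and}\qquad C_T\le4^L.$$
If $T\le1/\varepsilon$, then $C_T\le T+1\le4^L$ always. Otherwise $4^L\ge\varepsilon^{-2}$, while $\mathbf EC_T\le3$. So by (3.1) an outer path is regular with probability at least $1-4\varepsilon^2$.

Let $I=I_{k,l}$, and let $t$ be a date with $C_t\ge l\sigma_k^2$, $t\le e(I)$ and $\mathbf E\{\mathcal E\mid\mathcal F_t\}\le\eta$. Then $C_{e(I)}-C_t\le6\sigma_k^2$. By Doob's $L_2$ inequality and $\eta\le\sigma_k^2$,
$$\mathbf E\Big\{\max_{t\le r\le e(I)}(\hat H_r-\hat H_t)^2\Bigm|\mathcal F_t\Big\}\le8(6\sigma_k^2+\eta)+8\eta\le64\sigma_k^2. \tag{4.10}$$
Also, for every stopping time $\rho$ with $t\le\rho\le T$,
$$\big|\mathbf E\{\hat H_\rho-\hat H_t\mid\mathcal F_t\}\big|\le2\sqrt\eta\le g/L. \tag{4.11}$$

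*The sixth step* bounds the number $N(A_g)$ of nested paths required by one test $A_g$:
$$\mathbf E\{N(A_g)\mathbf 1\{\text{regular}\}\}\le cL/g^2. \tag{4.12}$$

Fix a regular outer path. If $I_{k,l}$ is active and $i$ lies in its window, then $C_{s_i}\ge l\sigma_k^2$. So (4.10) and (4.11) apply at $t=s_i$. Since $|z-[z]_b|\le z^2/(4b)$, the variable (2.4) satisfies
$$\mathbf EY\ge-\frac1L-\frac{16\sigma_k^2}{gb_k}+\frac{17}L=0,\qquad\mathbf EY^2\le\frac{c\,\sigma_k^2}{g^2}=\frac{c\,b_k}{Lg}.$$
By the choice of the stake, $\mathbf E(\lambda Y)^2\le c\lambda x^2/L$, conditionally on the preceding draws along the same chain of blocks.

Let $\psi(x)=x^{-3}+3x$ for $x\le1$ and $\psi(x)=4$ for $x>1$. This function is continuously differentiable and nonincreasing, and $\psi''\le384x^{-5}$ almost everywhere on $[x/2,\infty)$. Taylor's formula gives
$$\mathbf E\,\psi(\min\{1,x+\lambda Y\})\le\psi(x)+192x^{-5}\mathbf E(\lambda Y)^2\le\psi(x)e^{c\lambda/L}.$$
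Thus $\psi(x)\exp(-c\sum\lambda/L)$ is a supermartingale along any decreasing chain of active blocks which starts at level $K-1$. The stakes along the chain sum to at most $5L$. So the infimum $x_{\min}$ of the capital satisfies $\mathbf P\{x_{\min}<u\}\le cu^3$, and hence $\mathbf Ex_{\min}^{-2}\le c$. In particular, every active block finishes almost surely.

Let $h(I)$ be the largest number of draws that the block $I$ makes at one position. For the blocks of such a chain,
$$h(I)\le1+\frac{36\cdot2^{-k}b_k}{g\,x_{\min}^2}\le\frac{37L\Delta}{g^2x_{\min}^2}.$$
For an integer $j\ge0$ let $h^*(j)$ be the maximum of $h(I)$ over the processed blocks containing $j$, or zero if there are none. Then $\mathbf Eh^*(j)\le cL\Delta/g^2$.

We now use that the sequences are shared between levels. Only positions $i\le C_T/\Delta$ require simulation, and the blocks which read them lie in $[0,C_T/\Delta]$. Suppose that more than $u$ paths are simulated at $i$. Then $i$ lies in the window of such a block with $h>u$. This block is contained in a maximal such block $I_{k,l}$, and its window is contained in $I_{k,l}\cup I_{k,l+1}\cup I_{k,l+2}$.

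The maximal blocks are disjoint. So the number of positions with more than $u$ paths is at most $3\,\#\{j\le C_T/\Delta:h^*(j)>u\}$. Summing over $u=0,1,\dots$ yields
$$N(A_g)\le3\sum_{j\le C_T/\Delta}h^*(j).$$
Together with $\mathbf EC_T\le3$ and $\Delta\le1$, this proves (4.12).

*The seventh step* proves the corresponding bound for $B_g$:
$$\mathbf E\{N(B_g)\mathbf 1\{\text{regular}\}\}\le cL/g. \tag{4.13}$$

On a regular outer path, (4.10) shows that the event counted in a run (2.5) has probability at most $256\pi_k=\theta_k/2$. By Wald's identity the mean length of the run is at most $2/\theta_k+2\le c/\pi_k$. Let $n_k$ be the number of blocks of level $k$ for which $\zeta$ exists. Only levels with $b_k<2$ matter, and their runs are started with probability $b_k/2$. Since $b_k/\pi_k=Lb_k^2/g$, it suffices to show
$$\sum_{k:\,b_k<2}b_k^2\,\mathbf E\{n_k\mathbf 1\{\text{regular}\}\}\le c. \tag{4.14}$$

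Let $\alpha$ be the first date whose index lies in $I$, and let $\rho$ be the first later date with $|\hat H_\rho-\hat H_\alpha|>b_k/8$. If $\zeta(I)$ exists, then $O_\alpha(I)$ occurs, and at least one of the following holds:

(i) a single increment of $\hat H$ between $\alpha$ and $e(I)$ exceeds $b_k/8$ in absolute value;

(ii) $\rho\le e(I)$, and $|\hat H_r-\hat H_\rho|>b_k/8$ for some $r\in(\rho,e(I)]$.

Otherwise $\hat H$ would stay within $3b_k/8$ of $\hat H_\alpha$ up to $e(I)$.

On a regular path $|\hat H-H|\le\sqrt\eta\le b_k/32$. So (i) forces an increment of $H$ larger than $b_k/16$ in absolute value. Each increment is counted by at most six blocks of a given level. As the $b_k$ grow geometrically, the contribution of (i) to (4.14) is at most
$$6\,\mathbf E\sum_t\sum_kb_k^2\,\mathbf 1\{b_k<16|H_{t+1}-H_t|\}\le c\,\mathbf E\sum_tw_t\le c.$$

Applying (4.10) at $\rho$ and then at $\alpha$ shows that (ii) and regularity occur together with probability at most $(4096\pi_k)^2$, given $\mathcal F_\alpha$. The expected number of active blocks of level $k$ is at most $3/\sigma_k^2+1\le5/\sigma_k^2$, because $\sigma_k^2<2$ when $b_k<2$. So the contribution of (ii) is at most
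$$c\sum_k\frac{b_k^2\pi_k^2}{\sigma_k^2}=c\sum_k\pi_k\le c.$$
This proves (4.14) and (4.13).

*The eighth step* completes the proof of (b). The tests (2.6) use at most $c\varepsilon^{-3/2}$ outer paths. If $\varepsilon_0$ is small enough, all of them are regular with probability at least $0.99$. By (4.12) and (4.13), the expected number of nested paths required by tests with regular outer paths is at most
$$c\sum_{g\in\mathcal G}\Big(\frac g\varepsilon\Big)^{3/2}\frac L{g^2}\le\frac{cL}{\varepsilon^2}.$$
Choose $c_2$ to be $100$ times the last constant. By Markov's inequality the input is then accepted with probability at least $0.98$. Finally, $\mathbf P\{\bar H>\mathbf E\hat H_T+\varepsilon\}\le e^{-4}$, and (b) follows. $\square$

## 5 Proof of Theorem 3

*The first step* constructs a process and a family of perturbations of it. Fix $J\in\{2,\dots,T\}$ and put $\gamma=J^{-1/2}$. Under $\mathbf P_0$, let $\xi_1,\dots,\xi_T$ be fair signs and let $U_1,\dots,U_T$ be uniform on $[0,1]$, all independent.

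The state $X_t$ is the history $(\xi_1,U_1,\dots,\xi_t,U_t)$, coded as one real number by a Borel injection. States which code no history are absorbing and have payoff zero in all processes below. With $S_t=\xi_1+\dots+\xi_{t\wedge J}$, let
$$f_t(X_t)=\tfrac12+\tfrac12(\cos\gamma)^{(J-t)^+}\sin(\gamma S_t).$$
The payoff is a $\mathbf P_0$-martingale, so $V_0=1/2$.

Choose a date $a\in\{1,\dots,J-1\}$ and numbers $\beta_{a+1},\dots,\beta_J\ge0$ with $\sum_i\beta_i^2\le1$. Put $\beta_i=0$ for all other $i$, and let
$$\varphi=\tfrac12\sin\Big(\sum_i\beta_i\xi_i\Big),\qquad\varphi_t=\mathbf E_0\{\varphi\mid\mathcal F_t\}.$$
Then $\varphi_t=0$ for $t\le a$, and
$$|\varphi_t|\le1/2,\qquad |\varphi_t-\varphi_{t-1}|\le\beta_t/2.$$
Divide $[0,1]$ into $N$ cells of equal length, and let $h:[0,1]\to\{-1,1\}$ be constant on each cell. Define $\mathbf P_h$ by the density $1+h(U_a)\varphi$ with respect to $\mathbf P_0$. The process is Markov under $\mathbf P_h$, because its state contains the history.

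*The second step* shows that the price under $\mathbf P_h$ is at least
$$\frac12+\delta,\qquad\text{where }\delta=\frac{\gamma}{64}\sum_i\beta_i, \tag{5.1}$$
provided that $h=1$ on at least a quarter of the cells.

Exercise at $J$ if $h(U_a)=1$, and at $a$ otherwise. Up to the date $a$ the two laws agree. Since $\varphi$ is odd in the signs,
$$\mathbf E_h\{f_J(X_J)\mid\mathcal F_a\}-f_a(X_a)=\tfrac14h(U_a)\cos(\gamma S_a)\,\chi,$$
where
$$\chi=\mathbf E_0\Big\{\sin\Big(\sum_i\beta_i\xi_i\Big)\sin\big(\gamma(S_J-S_a)\big)\Big\}=\frac12\Big(\prod_{i=a+1}^J\cos(\beta_i-\gamma)-\prod_{i=a+1}^J\cos(\beta_i+\gamma)\Big).$$
Write $\cos(\beta_i\mp\gamma)=\cos\beta_i\cos\gamma\,(1\pm\tan\beta_i\tan\gamma)$ and expand. All remaining terms are nonnegative, and those of first order give
$$\chi\ge\gamma\Big(\sum_i\beta_i\Big)(\cos\gamma)^{J-a}\prod_i\cos\beta_i.$$
Now $\mathbf E_0\cos(\gamma S_a)=(\cos\gamma)^a$. Also $(\cos\gamma)^J\ge1/2$ and $\prod_i\cos\beta_i\ge1/2$. As $U_a$ is independent of $S_a$, the rule earns at least (5.1).

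*The third step* compares the behavior of the estimate under $\mathbf P_0$ with its behavior under $\mathbf P_h$, where the signs of the cells are chosen independently and fairly. For a nested path from $s$ to $t$ define
$$\ell(s,t)=\mathbf 1\{s\ge a\}\sum_{s<i\le t}\beta_i^2.$$
Let $\mathcal I$ be the $\mathbf P_0$-expectation of the sum of $\ell(s,t)$ over the nested paths used by the estimate. We claim that
$$\mathcal I\le1/4\qquad\text{implies}\qquad\mathbf P_0\{\hat V\ge1/2+\delta\}\ge0.4. \tag{5.2}$$

Augment the record of the simulation by the sign $\theta$ of a cell as soon as a value of $U_a$ in this cell first appears. The estimate does not see these signs. Under $\mathbf P_0$ we generate them artificially:

- If the cell first appears in a starting state, its sign is fair.
- If it first appears in a simulated path ending at $t$, its sign equals $\theta$ with probability $(1+\theta\varphi_t)/2$.

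This leaves the law of the estimate under $\mathbf P_0$ unchanged. Under the mixture, the signs of unseen cells remain independent and fair given the augmented record.

We bound the Kullback–Leibler divergence of the augmented record under $\mathbf P_0$ from that under the mixture by the chain rule. Consider a path from $s\ge a$ to $t$. Given its sign $\theta$, its likelihood ratio is $(1+\theta\varphi_t)/(1+\theta\varphi_s)$. The divergence is at most the $\chi^2$-divergence, which is
$$\mathbf E_0\Big\{\frac{(\varphi_t-\varphi_s)^2}{(1+\theta\varphi_s)(1+\theta\varphi_t)}\Bigm|\mathcal F_s\Big\}\le4\,\mathbf E_0\{(\varphi_t-\varphi_s)^2\mid\mathcal F_s\}\le\ell(s,t).$$

Next consider a path started before $a$, which includes every ordinary path. It contributes nothing if it ends before $a$. Otherwise its $U_a$ is uniform in both experiments. If the cell is new, the path and the sign have the same joint law in both experiments. The cell has appeared before with probability at most $(n+m)/N$, and in this case the divergence is at most $\sum_i\beta_i^2\le1$.

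The total divergence is therefore at most $\mathcal I+(n+m)^2/N$, which is at most $1/2$ for large $N$. By Pinsker's inequality the total variation distance is at most $1/2$. For large $N$, universal validity and (5.1) show that $\hat V\ge1/2+\delta$ with probability at least $0.9$ under the mixture. This proves (5.2).

*The fourth step* chooses the parameters. For (a) let
$$J=\min\{T,m\},\qquad A=\lfloor J/2\rfloor,\qquad \Lambda=\sum_{j=1}^A\frac1j,\qquad b^2=\frac A{8m\Lambda}.$$
For $a\in\{1,\dots,A\}$ put $\beta_{a+j}=b/j$ for $j=1,\dots,A$, and let the other $\beta_i$ be zero. Then $\sum_i\beta_i^2\le2b^2\le1$, and
$$\ell(s,t)\le\frac{2b^2}{s-a+1}\,\mathbf 1\{1\le s-a+1\le A\}.$$
For every $s$, the average of this bound over $a$ is at most $2b^2\Lambda/A=1/(4m)$. The law of the nested paths under $\mathbf P_0$ does not depend on $a$. Hence $\mathcal I\le1/4$ for some $a$. Since $A/J\ge1/3$ and $\Lambda\ge\log(A+1)\ge\frac12\log J$,
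$$\delta=\frac{b\Lambda}{64\sqrt J}=\frac1{64}\sqrt{\frac{A\Lambda}{8mJ}}\ge c\sqrt{\frac{\log J}m}.$$

For (b) let $J=T$, $a=1$ and $\beta_2=\dots=\beta_T=b$, where $b^2=\min\{1/T,1/(4m)\}$. Then $\mathcal I\le mb^2\le1/4$, and
$$\delta=\frac{b(T-1)}{64\sqrt T}\ge c\min\{1,\sqrt{T/m}\}.$$
In both cases the assertion follows from (5.2). $\square$

## References

Andersen, L. and Broadie, M. (2004). Primal-dual simulation algorithm for pricing multidimensional American options. *Management Science* 50, 1222–1234.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14, 3487–3524.

Belomestny, D., Bender, C. and Schoenmakers, J. (2009). True upper bounds for Bermudan products via non-nested Monte Carlo. *Mathematical Finance* 19, 53–71.

Belomestny, D., Häfner, S. and Urusov, M. (2016). Regression-based complexity reduction of the nested Monte Carlo methods. arXiv:1611.06344.

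Belomestny, D., Schoenmakers, J. and Dickmann, F. (2013). Multilevel dual approach for pricing American style derivatives. *Finance and Stochastics* 17, 717–742.

Black, F. and Perold, A. F. (1992). Theory of constant proportion portfolio insurance. *Journal of Economic Dynamics and Control* 16, 403–426.

Burkholder, D. L. and Gundy, R. F. (1970). Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Mathematica* 124, 249–304.

Chen, Y. and Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Haugh, M. and Kogan, L. (2004). Pricing American options: a duality approach. *Operations Research* 52, 258–270.

Kohler, M., Krzyżak, A. and Walk, H. (2008). Upper bounds for Bermudan options on Markovian data using nonparametric regression and a reduced number of nested Monte Carlo steps. *Statistics & Decisions* 26, 275–288.

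Rogers, L. C. G. (2002). Monte Carlo valuation of American options. *Mathematical Finance* 12, 271–286.

Wald, A. (1947). *Sequential Analysis.* Wiley.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* 86, 1–27.

Wu, Y. and Rus, V. (2026). Certifying the optimality of a stopping policy. arXiv:2612.47818.

Zhu, H., Ye, F. and Zhou, E. (2013). Fast estimation of true bounds on Bermudan option prices under jump-diffusion processes. arXiv:1305.4321.
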